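\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\title[Constrained restricted invertibility]{Two-term asymptotics for restricted invertibility of random matrices under an orthogonality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given $p$ random unit vectors in $\R^n$, one wants to select $s$ of them, with smallest singular value at least $\rho$, as orthogonal as possible to an adversarial direction. Chr\'etien studied this problem for $s\lesssim n/(\log^2p\,\log n)$. We solve it asymptotically for every ratio $s/n$ below the optimal threshold $(1-\rho)^2$. We find the leading term with its constant, which corrects the rate stated earlier, and also the second term, whose coefficient is an explicit algebraic function of $s/n$ and $\rho$.
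\end{abstract}

\maketitle

\section{Introduction}
Consider a matrix $X\in\R^{n\times p}$ with unit columns $X_1,\dots,X_p$, an integer $1\le s\le n$ and a level $\rho\in(0,1)$. Write $\mathcal S_{s,\rho}$ for the collection of sets $I$ of $s$ indices with $\smin(X_I)\ge\rho$. This paper is about Chr\'etien's index
\[
\gamma_{s,\rho}(X)=\sup_{\|v\|_2=1}\ \min_{I\in\mathcal S_{s,\rho}}\|X_I^\top v\|_\infty,\qquad \min\emptyset=+\infty .
\]
It is the least $t$ for which every central slab of half-width $t$ contains $s$ well conditioned columns.

\subsection{Restricted invertibility with and without the constraint}
The unconstrained problem goes back to Bourgain and Tzafriri \cite{BT}. Spielman and Srivastava gave their theorem the following form.

\begin{theo}[\cite{SS}]\label{SS}
If $X$ has $p$ unit columns, then $\mathcal S_{s,\rho}\neq\emptyset$ whenever $s\le(1-\rho)^2p/\|X\|^2$.
\end{theo}

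Refinements are due to Naor and Youssef \cite{NY}, Ravichandran \cite{Ra}, and Marcus, Spielman and Srivastava \cite{MSS}. For random columns and $p\gg n$, Theorem \ref{SS} provides about $(1-\rho)^2n$ columns.

The constraint was introduced in \cite{C12} for the analysis of the LASSO and is the subject of \cite{C15}, the work closest to ours. Both papers state that, for independent uniform columns and $s\lesssim n/(\log^2p\,\log n)$, one has $\gamma_{s,\rho}(X)\le80\log(p)/p$ with high probability. We know of no later improvement of this range. For $s=1$ the conditioning plays no role and the question is one of covering the sphere by zones. See \cite{JP} for the best covering, and \cite{CH,Ot} for the related problem of the largest inradius in a Poisson hyperplane tessellation of fixed dimension.

\subsection{Main results}
From now on the columns of $X$ are independent and uniform on $S^{n-1}$. We put $d=n-1$, $L=\log(p/n)$ and
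\[
G(t)=\bP(|\la X_1,v\ra|\le t)=\omega_n\int_0^t(1-x^2)^{\frac{n-3}2}dx,\qquad
\omega_n=\frac{2\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\sim\sqrt{\frac{2n}\pi},
\]
for unit $v$ and $t\in[0,1]$, with $G(t)=1$ for $t>1$.

\begin{defi}
For $0\le\alpha<(1-\rho)^2$, let
\[
\beta(\alpha,\rho)=\tfrac12\Big(1+\alpha-\rho^2-\sqrt{(1+\alpha-\rho^2)^2-4\alpha}\Big).
\]
\end{defi}
Thus $\beta(0,\rho)=0$. For $\alpha>0$, it is the smaller solution of $(1-\alpha/\beta)(1-\beta)=\rho^2$, and $\alpha<\beta<\sqrt\alpha$. In our main theorem, $o_{\bP}(1)$ denotes a quantity tending to zero in probability.

\begin{theo}\label{main}
Fix $\rho\in(0,1)$. Let $n\to\infty$, $p/n\to\infty$ and $s/n\to\alpha$.

{\rm(i)} If $\alpha<(1-\rho)^2$, then
\begin{equation}\label{one}
\gamma_{s,\rho}(X)=(1+o_{\bP}(1))\sqrt{\frac\pi2}\ \frac{\sqrt n\,\log(p/n)}p .
\end{equation}
If in addition $\log\log p=o(n)$, then
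\begin{equation}\label{two}
\gamma_{s,\rho}(X)=\frac{n-1}{\omega_n\,p}\Big(\log\frac pn+\big(\beta(\alpha,\rho)+o_{\bP}(1)\big)\log\log\frac pn\Big).
\end{equation}

{\rm(ii)} If $\alpha>(1-\rho)^2$, there is $c=c(\alpha,\rho)>0$ such that, with probability tending to one, $\gamma_{s,\rho}(X)\ge e^{cn}/p$, and $\gamma_{s,\rho}(X)=\infty$ if $p\le e^{2cn}$.
\end{theo}

So the constraint costs asymptotically nothing in the number of columns given by Theorem \ref{SS}, and $s$ and $\rho$ first appear in the second term of \eqref{two}. The coefficient there exceeds $\alpha$ because some slabs contain about $\beta n>s$ columns, yet no $s$ well conditioned ones. For instance, $\rho=1/2$ and $\alpha=1/6$ give $\beta=1/4$.

Theorem \ref{main} also shows that the bound $80\log(p)/p$ of \cite{C12,C15} is false in large dimension. The hypotheses there allow $s=1$ and $p=n^2$, where \eqref{one} is larger by a factor of order $\sqrt n$. The proof given there bounds $\Gamma(\frac n2)/\Gamma(\frac{n-1}2)$ from below by a quantity of order $n$, whereas this ratio has order $\sqrt n$.

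Our upper bounds come from an explicit inequality.

\begin{theo}\label{upper}
Let $p\ge n\ge6$ and $\epsilon\in(0,1)$. Let the integers $1\le s<m\le n-3$ satisfy
\begin{equation}\label{sm}
\Big(1-\frac sm\Big)\Big(1-\frac m{n-2}\Big)\ge\rho^2+\epsilon .
\end{equation}
Then, for $0<t\le\sqrt{\epsilon/2}$ and $\exp(-\epsilon^5n/4096)\le z\le1$,
\[
\bP(\gamma_{s,\rho}(X)>t)\le2\exp\Big(d(L+2)+m\log\frac1z-(1-z)(p-d)G(t)\Big).
\]
\end{theo}

\begin{cor}\label{cor}
Let $0<\epsilon<1-\rho$. There is $C=C(\epsilon)$ such that, for $n\ge C$, $p\ge Cn$ and $s\le(1-\rho-\epsilon)^2n$,
\[
\gamma_{s,\rho}(X)\le(1+\epsilon)\sqrt{\frac\pi2}\ \frac{\sqrt n\,\log(p/n)}p
\]
with probability at least $1-(n/p)^{\epsilon n/2}$.
\end{cor}
\begin{proof}
For $m=\lceil\sqrt{sn}\,\rceil$ the left side of \eqref{sm} is at least $(\rho+\epsilon)^2-3/(n-2)\ge\rho^2+\epsilon^2/2$. Apply Theorem \ref{upper} with $\epsilon^2/2$ in place of $\epsilon$, with $z=\epsilon/10$, and with $t$ equal to the claimed bound. For large $C$, \eqref{G} below gives $(1-z)(p-d)G(t)\ge(1+0.7\epsilon)nL$. The failure probability is then at most $2\exp(2n+n\log(10/\epsilon)-0.7\epsilon nL)\le e^{-\epsilon nL/2}$.
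\end{proof}

In fixed dimension the conditioning already changes the leading term. Let $\nu$ be the uniform probability on $S^{d-1}$ and let $s\le d$. Call a Borel set $A\subset S^{d-1}$ \emph{$\rho$-free} if $\smin([u_1,\dots,u_s])<\rho$ for all $u_1,\dots,u_s\in A$, and let $a(\rho)$ be the supremum of $\nu(A)$ over such sets. The function $a$ is nondecreasing. It is positive for $s\ge2$, since small caps are $\rho$-free. Averaging over orthonormal $s$-frames gives $a\le1-1/s$.

\begin{theo}\label{fixed}
Fix $n\ge4$, $s\le n-1$ and a continuity point $\rho$ of $a$. As $p\to\infty$,
\[
\gamma_{s,\rho}(X)=\frac{1+o_{\bP}(1)}{1-a(\rho)}\ \frac{(n-1)\log p}{\omega_n\,p}.
\]
\end{theo}

\subsection{Notation and standard tools}
Let $\rk_\rho(A)$ be the largest number of columns of $A$ forming a submatrix with $\smin\ge\rho$. Given $t\in(0,1)$, put $q=G(t)$ and
\[
T(v)=\{j:|\la X_j,v\ra|\le t\},\qquad R_t=\min_{\|v\|_2=1}\rk_\rho(X_{T(v)}).
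\]
Deleting a column cannot decrease $\smin$, so $\gamma_{s,\rho}(X)>t$ if and only if $R_t<s$. We have $\omega_n\le\sqrt n$ and
\begin{equation}\label{G}
\omega_nt\,(1-nt^2/6)\le G(t)\le\omega_nt .
\end{equation}
In particular $t=(1+O(q^2))\,q/\omega_n$ when $q\to0$.

For fixed $v$, write $X_j=\xi_jv+(1-\xi_j^2)^{1/2}U_j^v$ with $U^v_j\perp v$, and identify $v^\perp$ with $\R^d$ by an isometry measurable in $v$. The $U_j^v$ are independent with law $\nu$, and independent of the $\xi_j$. For $I\subset T(v)$,
\begin{equation}\label{XU}
\sqrt{1-t^2}\ \smin(U_I^v)\le\smin(X_I)\le\smin(U^v_I)+t\sqrt{|I|}.
\end{equation}

Let $U$ be a $d\times m$ matrix, $m\le d$, whose columns are independent, all with law $\nu$ or all with law $N(0,\Id/d)$. We use two classical facts about its singular values $\sigma_i$. First, if $f$ is $K$-Lipschitz and $F=\frac1m\sum_if(\sigma_i)$, then
\begin{equation}\label{conc}
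\bP(F\ge\bE F+u)\le\exp\Big(-\frac{(d-2)mu^2}{2K^2}\Big),\qquad u>0.
\end{equation}
Indeed, $F$ is $K/\sqrt m$-Lipschitz for the Frobenius norm by Mirsky's inequality, and the logarithmic Sobolev inequality on products of spheres or on Gaussian space applies \cite[Chapter 5]{Le}. Second, if $m/d\to\alpha\in(0,1)$, the mean empirical distribution of the $\sigma_i^2$ converges weakly to the Marchenko--Pastur law $\mathrm{MP}_\alpha$. Its support is $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$, and the formula for its Stieltjes transform \cite[Chapter 3]{BaiS} reads
\begin{equation}\label{MP}
\alpha+\alpha\int\frac{\tau^2}{x-\tau^2}\,d\mathrm{MP}_\alpha(x)=\beta(\alpha,\tau),\qquad0<\tau<1-\sqrt\alpha .
\end{equation}

\section{Proof of Theorem \ref{upper}}

\subsection{From the whole sphere to a single direction}
A net of mesh $t$ would cost about $d\log(p/\sqrt n)$ in the exponent instead of $dL$. We use directions determined by $d$ columns, in the manner of sample compression \cite{FW}.

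\begin{lemm}\label{compress}
Let $p\ge n\ge4$, fix a unit vector $v_0$, and put $T_0=T(v_0)\cap\{1,\dots,p-d\}$. Then
\[
\bP(\gamma_{s,\rho}(X)>t)\le2e^{d(L+2)}\,\bP(\rk_\rho(X_{T_0})<s).
\]
\end{lemm}
\begin{proof}
For an index set $A$, signs $\chi\in\{\pm1\}^A$ and $g\in\{e_1,-e_1\}$, consider the problem
\[
\text{maximize }\la g,u\ra\quad\text{subject to}\quad\|u\|_2\le1,\quad\chi_j\la X_j,u\ra\ge t\ \ (j\in A).
\]
Suppose that it is feasible with positive value. By dilation every maximizer is a unit vector, so by strict convexity there is only one. Call it $u(A,\chi,g)$. In all other cases set $u(A,\chi,g)=v_0$. This vector depends only on $X_A$.

Suppose that $\rk_\rho(X_{T(v)})<s$ for some $v$. Take $B=T(v)^c$ and $\chi_j=\operatorname{sign}\la X_j,v\ra$. The problem for $B$ has a nonempty open set of strictly feasible points, so its value is positive for a suitable $g$. At $u=u(B,\chi,g)$ the Karush--Kuhn--Tucker conditions give
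\[
g=c_0u-\sum_jc_j\chi_jX_j,\qquad c_0,c_j\ge0,
\]
where the sum runs over active constraints. By Carath\'eodory's theorem for cones, we may assume that at most $n$ coefficients are nonzero. Since $0<\la g,u\ra=c_0-t\sum_jc_j$, one of them is $c_0$. Hence $A=\{j\in B:c_j>0\}$ has at most $d$ elements. The same conditions are sufficient for optimality, so $u=u(A,\chi|_A,g)$.

Now $|\la X_j,u\ra|\ge t$ for $j\in B$, and almost surely equality never holds for $j\notin A$. Thus $T(u)\setminus A\subset T(v)$, and $\rk_\rho(X_{T(u)\setminus A})<s$. For a fixed triple $(A,\chi,g)$, conditioning on $X_A$ shows that this event has probability at most $\bP(\rk_\rho(X_{T_0})<s)$. There are at most $2(2ep/d)^d\le2e^{d(L+2)}$ triples with $|A|\le d$.
\end{proof}

\subsection{Extracting a well conditioned submatrix from a slab}
\

{\bf Step 1: Deleting columns}. The next lemma is the barrier argument of \cite{SS}, in the form for principal submatrices found in \cite[Section 3]{Ra}. We include a proof.

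\begin{lemm}\label{barrier}
If $W$ is an $m\times m$ positive definite matrix and $1\le s<m$, then some $s\times s$ principal submatrix of $W$ has smallest eigenvalue at least $(m-s)/\tr W^{-1}$.
\end{lemm}
\begin{proof}
Put $\delta=1/\tr W^{-1}$. Let $A$ be positive definite, of size at least two, with $\tr A^{-1}\le1/\delta$. Then $B=(A-\delta\Id)^{-1}$ is positive definite. If its eigenvalues are $b_i$, those of $A^{-1}$ are $b_i/(1+\delta b_i)$. Chebyshev's sum inequality with weights $b_i$, applied to the oppositely ordered sequences $b_i$ and $1/(1+\delta b_i)$, gives
\[
\tr B-\tr A^{-1}=\delta\tr(BA^{-1})\le\delta\tr A^{-1}\,\frac{\tr B^2}{\tr B}\le\frac{\tr B^2}{\tr B}.
\]
Choose $i$ with $(B^2)_{ii}/B_{ii}\ge\tr B^2/\tr B$, and delete row and column $i$ from $A-\delta\Id$. The resulting matrix $A'$ is positive definite, and block inversion gives $\tr(A')^{-1}=\tr B-(B^2)_{ii}/B_{ii}\le1/\delta$. Starting from $W$, repeat this $m-s$ times.
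\end{proof}

{\bf Step 2: A group of $m$ columns}. Let $U$ have $m$ independent columns with law $\nu$. Put $b=\epsilon/4$, $h=1-m/(n-2)$ and $F=\frac1m\tr(U^\top U+b\Id)^{-1}$. A diagonal entry of $(U^\top U)^{-1}$ is the inverse of the squared distance from one column to the span of the others. This squared distance has law $\mathrm{Beta}(\frac{d-m+1}2,\frac{m-1}2)$, so
\[
\bE F\le\frac{d-2}{d-m-1}\le\frac1h .
\]
The function $1/(x^2+b)$ is $b^{-3/2}$-Lipschitz. By \eqref{conc}, $F\le1/h+b$ outside an event of probability at most $\exp(-(n-3)mb^5/2)\le z^m$. In that case $1/F\ge h-b$. Lemma \ref{barrier}, applied to $U^\top U+b\Id$, then gives $I$ of size $s$ with
\[
\smin^2(U_I)\ge(1-s/m)(h-b)-b\ge\rho^2+\epsilon/2 .
\]
Since $\smin(U_I)\le1$ and $t^2\le\epsilon/2$, we get $(1-t^2)\smin^2(U_I)\ge\rho^2$.

{\bf Step 3: All the columns of the slab}. Condition on $T_0$ and form $\lfloor|T_0|/m\rfloor$ disjoint groups of $m$ of its elements. By Step 2, \eqref{XU} and independence,
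\[
\bP(\rk_\rho(X_{T_0})<s)\le\bE z^{|T_0|-m}=z^{-m}\big(1-(1-z)q\big)^{p-d}.
\]
Lemma \ref{compress} completes the proof. \qed

\section{Proof of Theorem \ref{main}}

\subsection{The upper bound on $\gamma_{s,\rho}$}
Corollary \ref{cor} gives the upper bound in \eqref{one}. For \eqref{two}, fix $\mu$ slightly larger than $\beta(\alpha,\rho)$, so that $(1-\alpha/\mu)(1-\mu)>\rho^2$. For large $n$, \eqref{sm} holds with $m=\lfloor\mu d\rfloor$ and a fixed $\epsilon>0$. We may take $z=1/L$, because $\log L=o(n)$. Define $t$ by $pG(t)=d(L+\mu\log L+5)$. Then
\[
(1-z)(p-d)G(t)=d\,(L+\mu\log L+4-o(1)),
\]
and Theorem \ref{upper} gives $\bP(\gamma_{s,\rho}(X)>t)\le e^{-d}$ for large $n$. As $Lq^2\to0$, \eqref{G} yields $\omega_npt/d=L+\mu\log L+O(1)$. Finally let $\mu$ decrease to $\beta(\alpha,\rho)$.

\subsection{The intersection of two slabs}
For unit vectors $v,w$, put $y=(1-\la v,w\ra^2)^{1/2}$ and $q_2=\bP(1\in T(v)\cap T(w))$. If $v,w$ are independent and uniform, $y^2$ has law $\mathrm{Beta}(\frac d2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac d2,1)$, so
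\begin{equation}\label{angle}
\bP(y\le u)\le u^d,\qquad u\ge0.
\end{equation}

\begin{lemm}\label{slabs}
Let $n\ge4$ and $t\sqrt n\le1/2$. Then $q_2\le(1+t^2)q^2/y$. If $n$ is large enough, then also $q-q_2\ge\min(y,q)/8$.
\end{lemm}
\begin{proof}
Write $\la X_1,w\ra=\xi_1\la v,w\ra+y(1-\xi_1^2)^{1/2}\zeta$, where $\zeta$ is a coordinate of $U_1^v$. Its density is even and unimodal. Also $\bP(|\zeta|\le x)\le G(x)$, because $(1-\xi_1^2)^{1/2}\zeta$ is a coordinate of $X_1$. Conditioning on $\xi_1$ and using the concavity of $G$, we obtain
\[
q_2\le q\,G\Big(\frac t{y\sqrt{1-t^2}}\Big)\le\frac{q^2}{y\sqrt{1-t^2}}\le\frac{(1+t^2)q^2}y .
\]
Next, let $r$ be the length of the projection of $X_1$ on a plane containing $v,w$. The probability that $1\le r\sqrt n\le2$ tends to $e^{-1/2}-e^{-2}>\pi/8$. Given such an $r$, the polar angle is uniform modulo $\pi$. The two slabs correspond to two arcs of length $2\arcsin(t/r)\in[q,\pi/2]$, shifted by $\arcsin y\in[y,\pi/2]$. Their difference has length at least $\min(y,q)$.
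\end{proof}

\subsection{Finding a slab with a prescribed configuration}
Call a probability density $\phi$ with respect to $\nu^{\otimes m}$ \emph{$D$-spread} if, for every $j$, its marginals on $j$ coordinates are bounded by $D^j$. This is a continuous version of the notion used in \cite{FKNP}. For $m=0$ we take $\phi=1$. The next result finds a slab whose columns lie in $\{\phi>0\}$, even when this set is exponentially unlikely. The proof is a weighted second moment argument; compare \cite{APZ} for empty slabs with $v$ in the discrete cube.

\begin{prop}\label{plant}
Fix $D\ge1$. Let $n\to\infty$, $p/n\to\infty$ and $0\le m\le d$, and let $\phi$ be $D$-spread. Define $t$ by
\[
pG(t)=\lambda:=dL+m\log L-(2+\log(64D))\,d .
\]
With probability at least $(1-o(1))\exp(-10\lambda^2/p)$, some unit vector $v$ satisfies $|T(v)|=m$ and $\phi(U^v_{T(v)})>0$. If $m=0$, the probability tends to one.
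\end{prop}
\begin{proof}
We take $n$ large throughout. Note that $\lambda\sim dL$ and $q\sim Le^{-L}$. Hence $m=o(\lambda)$, $\lambda q=o(d)$ and $t\sqrt n\to0$. List the indices of $T(v)$ increasingly, and put
\[
N_v=\mathbf 1_{\{|T(v)|=m\}}\,\phi(U^v_{T(v)}),\qquad N=\int N_v\,dv,
\]
where $dv$ is the uniform probability on $S^{n-1}$.

{\bf Step 1: The first moment}. We have
\begin{equation}\label{first}
E_0:=\bE N_v=\binom pmq^m(1-q)^{p-m}\ge(L/2)^me^{-\lambda-\lambda q}\ge(64eD)^de^{-dL}.
\end{equation}
Set $Q(v,w)=\bE[N_vN_w]/E_0^2$. By Cauchy--Schwarz, $\bP(N>0)\ge1/\iint Q$. We split this integral at $y_0=qL$.

{\bf Step 2: Close directions}. Use $N_w\le D^m\mathbf 1_{\{|T(w)|\le m\}}$. Condition on $T(v)$, of size $m$, and on $X_{T(v)}$. Each of the other $p-m\ge p/2$ indices belongs to $T(w)$ independently, with probability at least $q-q_2$. If $B$ is the number that do, then $\bP(B\le m)\le2^m\bE2^{-B}$. Lemma \ref{slabs} therefore gives
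\[
Q(v,w)\le E_0^{-1}(2D)^d\big(e^{-py/32}+e^{-\lambda/32}\big).
\]
By \eqref{angle}, $\iint e^{-py/32}\le d!\,(32/p)^d\le32^de^{-dL}$. Moreover
\[
y_0^de^{-\lambda/32}\le(2L^2e^{-L/64})^de^{-dL}\le e^{-dL}.
\]
With \eqref{first}, this yields $\iint_{y\le y_0}Q\le2e^{-d}$.

{\bf Step 3: Distant directions}. Consider the contribution to $\bE[N_vN_w]$ of the event $T(v)=T$, $T(w)=T'$, and let $j=|T\cap T'|$. Drop the conditions that the columns in $T\setminus T'$ avoid the slab of $w$, and that those in $T'\setminus T$ avoid the slab of $v$. With $X_{T\cap T'}$ fixed, integration over $X_{T\setminus T'}$ gives $q^{m-j}$ times a marginal of $\phi$, hence at most $q^{m-j}D^j$. The same holds for $X_{T'\setminus T}$. The contribution is thus at most
\[
q^{2m-2j}D^{2j}q_2^j\,(1-2q+q_2)^{p-2m}.
\]
For a fixed $T$, a uniformly random $m$-set $T'$ and $x\ge0$,
\[
\bE x^{|T\cap T'|}\le\sum_{J\subset T}x^{|J|}(m/p)^{|J|}\le e^{xm^2/p}.
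\]
Take $x=D^2q_2/q^2$, sum over $T,T'$ and divide by $E_0^2$. We obtain
\begin{equation}\label{Q}
Q(v,w)\le\exp\Big(\frac{D^2m^2q_2}{pq^2}+4mq+2p(q_2-q^2)_+\Big)\le\exp\Big(\frac{5\lambda q}y\Big),
\end{equation}
where we used $q_2\le2q^2/y$ and $m=o(\lambda)$.

Since $5\lambda q/y_0\le6d$, \eqref{angle} shows that the region $y_0<y\le e^{-7}$ contributes at most $e^{-d}$. The region $e^{-7}<y\le1/2$ contributes at most $2^{-d}e^{o(d)}$. On $y>1/2$ we have $Q\le e^{10\lambda q}$. As $\lambda q=\lambda^2/p$, the first assertion follows.

If $m=0$ and $y>1/2$, the first inequality in \eqref{Q} and Lemma \ref{slabs} give $Q\le\exp(4\lambda q(t^2+\la v,w\ra^2))$. The even moments of $\sqrt n\la v,w\ra$ are at most those of a standard Gaussian. So the integral of this bound is at most $e^{4\lambda qt^2}(1-8\lambda q/n)^{-1/2}=1+o(1)$.
\end{proof}

\subsection{The lower bound on $\gamma_{s,\rho}$}
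If $\alpha=0$, apply Proposition \ref{plant} with $m=0$ and $D=1$. With probability tending to one some slab is empty, so that $\omega_np\,\gamma_{s,\rho}(X)\ge\lambda=d(L-O(1))$, as required.

For $\alpha>0$ we need a spread configuration for which the extraction in Section 2 cannot be improved.

\begin{lemm}\label{bad}
Let $0<\alpha<(1-\rho)^2$ and $\alpha<\mu<\beta(\alpha,\rho)$. There is a constant $D$ such that, for all large $d$, there are $m=\mu d+O(1)$ and a $D$-spread density $\phi$ on $(S^{d-1})^m$ with $\rk_\rho(U)\le\alpha d$ whenever $\phi(U)>0$.
\end{lemm}
The proof is in Appendix \ref{app}.

Fix $\mu\in(\alpha,\beta(\alpha,\rho))$. By continuity, choose positive $\alpha'<\alpha$ and $\rho'<\rho$ with $\mu<\beta(\alpha',\rho')$. Apply Proposition \ref{plant} to the density given by Lemma \ref{bad} for $(\alpha',\rho',\mu)$. Since $t\sqrt m\to0$, \eqref{XU} yields
\begin{equation}\label{weak}
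\bP(R_t\le\alpha'd)\ge(1-o(1))\exp(-10\lambda^2/p).
\end{equation}
We claim that $\bP(R_t<s)\to1$. Passing to subsequences, we may treat the cases $p\ge n^3$ and $p<n^3$ separately. In the first, $\lambda^2/p\to0$ and \eqref{weak} suffices.

In the second we amplify \eqref{weak} by concentration, an idea going back to Frieze \cite{Fr}. Let $Z$ be a function of independent variables, and let $Z^{(j)}$ be its value after the $j$th one is resampled. If $\sum_j\bE[(Z-Z^{(j)})_+^2\mid X]\le V$ almost surely, then the Efron--Stein inequality and its exponential version \cite{BLM} give
\[
\operatorname{Var}Z\le V,\qquad\bP(Z\ge\bE Z+u)\le e^{-u^2/(4V)}\quad(u>0).
\]
Take $Z=-R_t$, and let $v$ attain the minimum defining $R_t$. Resampling one column raises $R_t$ by at most one, and only if the new column falls in the slab of $v$. We may therefore take $V=pq=\lambda$. Comparing with \eqref{weak},
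\[
\bE R_t\le\alpha'd+2\sqrt{\lambda(1+10\lambda^2/p)}=\alpha'd+o(n),
\]
because $\lambda=O(n\log n)$ and $\lambda^3/p\sim n^2L^3e^{-L}$. As $\operatorname{Var}R_t\le\lambda=o(n^2)$, Chebyshev's inequality proves the claim.

Hence $\omega_np\,\gamma_{s,\rho}(X)\ge\lambda=d(L+(\mu-o(1))\log L)$ with probability tending to one. Letting $\mu$ increase to $\beta(\alpha,\rho)$ completes the proof of (i).

\subsection{Above the threshold}
Part (ii) is a first moment estimate. The index is nondecreasing in $s$, so we may assume $\alpha<1$. Choose $\tau\in(1-\sqrt\alpha,\rho)$. For $s$ independent uniform columns in dimension $d$ or $n$, the mean of $\frac1s\sum_i(\tau-\sigma_i)_+$ has a positive limit by the Marchenko--Pastur theorem. By \eqref{conc}, there is $c>0$ such that $\bP(\smin\ge\tau)\le e^{-3cns}$ for large $n$.

If $p\le e^{2cn}$, it follows that $\bP(\mathcal S_{s,\rho}\ne\emptyset)\le e^{-cns}$. Otherwise take $t=e^{cn}/p\le e^{-cn}$ and fix $v$. By \eqref{XU}, the expected number of $I\in\mathcal S_{s,\rho}$ contained in $T(v)$ is at most $(pq)^se^{-3cns}\le(\sqrt n\,e^{-2cn})^s$, which tends to zero. \qed

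\section{Proof of Theorem \ref{fixed}}
Fix $\epsilon\in(0,1)$. Both choices of $t$ below satisfy $t\to0$ and $q=O(\log(p)/p)$.

{\bf Step 1: The upper bound}. Let $\rho<\rho'<1$. Partition $S^{d-1}$ into $K$ Borel cells of diameter at most $(\rho'-\rho)/(2\sqrt s)$. If $\rk_\rho(X_{T_0})<s$, the union of the cells containing some $U_j^{v_0}$, $j\in T_0$, is $\rho'$-free. Otherwise $s$ of these vectors, necessarily distinct, would have $\smin\ge(\rho+\rho')/2$, contradicting \eqref{XU} for small $t$. There are at most $2^K$ unions of cells, so
\[
\bP(\rk_\rho(X_{T_0})<s)\le2^K\exp\big(-(1-a(\rho'))(p-d)q\big).
\]
By Lemma \ref{compress}, $\bP(\gamma_{s,\rho}(X)>t)\to0$ when $(1-a(\rho'))pq=(1+\epsilon)d\log p$.

{\bf Step 2: The lower bound}. Let $0<\rho'<\rho$, let $A$ be $\rho'$-free, and define $t$ by $(1-\nu(A))pq=(1-\epsilon)d\log p$. Let $N_v$ indicate that $U_j^v\in A$ for all $j\in T(v)$. By \eqref{XU}, $N_v=1$ implies $\gamma_{s,\rho}(X)>t$ for large $p$. Here
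\[
E_0=\bE N_v=\big(1-(1-\nu(A))q\big)^p=p^{-(1-\epsilon)d+o(1)}.
\]
Independence of the columns and Lemma \ref{slabs} give
\[
\bE[N_vN_w]/E_0^2\le\min\{E_0^{-1},e^{2pq_2}\}\le\min\{E_0^{-1},e^{4pq^2/y}\}.
\]
Splitting at $y=\log^3(p)/p$ and using \eqref{angle}, we see that the integral of this ratio is at most $1+o(1)$. Hence, with probability tending to one, $N_v=1$ for some $v$.

Take the supremum over $A$, and let $\rho'\to\rho$ and $\epsilon\to0$ in both steps. The theorem follows from \eqref{G}. \qed

\appendix
\section{Proof of Lemma \ref{bad}}\label{app}
We plant $r$ approximate linear relations among $m$ Gaussian columns. They create small outlying singular values in each submatrix, as in the spiked model of \cite{BaikS}. We take $r$ to be a large constant, so that no choice of columns removes all the outliers.

{\bf Step 1: The construction}. Choose $0<\tau<\rho$ with $\mu<\beta':=\beta(\alpha,\tau)$, and then $x_0\in(\alpha/\beta',\alpha/\mu)$. Put
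\[
\delta=\tfrac12(\alpha/\mu-x_0),\qquad\ell=1-x_0,\qquad\Delta=(1-\sqrt\alpha)^2-\tau^2 .
\]
Since $\ell(1-\beta')<(1-\alpha/\beta')(1-\beta')=\tau^2$, there is $\theta>0$ with $\tau^2/\ell=1-\beta'+2\theta$. Let $g\sim N(0,\Id_d/d)$. Bernstein's inequality for weighted sums of $\chi^2$ variables gives $c_1=c_1(\theta,\Delta)>0$ such that
\begin{equation}\label{bern}
\bP\big(g^\top Hg>\tfrac1d\tr H+\theta\big)\le e^{-c_1d}
\end{equation}
for every symmetric $H$ with $\|H\|\le1/\Delta$. Now fix an integer $r\ge1/(c_1\delta)$.

Let $k=\lfloor\mu d/r\rfloor$, $m=rk$ and $s=\lceil\alpha d\rceil$. Split $\{1,\dots,m\}$ into $r$ blocks of size $k$, and let $P$ be the orthogonal projection on the vectors that are constant on each block. Let $Z$ be a $d\times m$ matrix with independent $N(0,1/d)$ entries, and put $Y^0=Z(\Id-P)$.

{\bf Step 2: Every submatrix has a small singular value}. Fix $I$ with $|I|=s$, and let $x_i$ be the proportion of the $i$th block that lies in $I$. For large $d$ the average of the $x_i$ is $s/m\ge x_0+\delta$. So at least $h=\lceil\delta r\rceil$ of them are at least $x_0$.

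The rows of $Y^0_I$ are independent with covariance $(\Id-P_{II})/d$, and the nonzero eigenvalues of $P_{II}$ are the nonzero $x_i$. After right multiplication by a deterministic orthogonal matrix, $Y^0_I$ therefore contains the columns
\[
[Z_0,\ \sqrt{\ell_1}\,g_1,\ \dots,\ \sqrt{\ell_h}\,g_h],\qquad0\le\ell_i\le\ell .
\]
Here $Z_0$ is $d\times(s-r)$, and all entries of $Z_0,g_1,\dots,g_h$ are independent $N(0,1/d)$.

Suppose that $\smin(Y^0_I)>\tau$. Then $\smin(Z_0)>\tau$, and taking Schur complements gives
\begin{equation}\label{schur}
g_i^\top Mg_i>\tau^2/\ell\quad(1\le i\le h),\qquad M=\Id-Z_0(Z_0^\top Z_0-\tau^2\Id)^{-1}Z_0^\top .
\end{equation}
The matrix $M$ is the identity on the orthogonal complement of the range of $Z_0$. On a left singular vector of $Z_0$ with singular value $\sigma$, it has eigenvalue $-\tau^2/(\sigma^2-\tau^2)$. Define $H$, for every $Z_0$ of full rank, by replacing these eigenvalues with $-f(\sigma)$, where
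\[
f(\sigma)=\frac{\tau^2}{\max(\sigma^2-\tau^2,\Delta)} .
\]
Then $\|H\|\le1/\Delta$, and $M\preceq H$ when $\smin(Z_0)>\tau$.

The function $f$ is bounded and Lipschitz, and the truncation is inactive when $\sigma^2$ lies in the support of $\mathrm{MP}_\alpha$. By \eqref{MP}, $\frac1d\bE\tr H\to1-\beta'$. By \eqref{conc}, $\frac1d\tr H\le1-\beta'+\theta$ outside an event of probability at most $e^{-c_2d^2}$, where $c_2>0$ does not depend on $I$ or $d$. Given such a $Z_0$, apply \eqref{bern} to the independent vectors $g_i$. By \eqref{schur},
\[
\bP(\smin(Y_I^0)>\tau)\le e^{-c_2d^2}+e^{-c_1hd}\le2e^{-d}
\]
for large $d$. There are at most $2^d$ sets $I$. So, with probability tending to one, $\smin(Y^0_I)\le\tau$ for all of them.

{\bf Step 3: Smoothing and normalizing}. Put $\eta=(\rho-\tau)/4$ and $Y=Y^0+\eta ZP$, and let $U$ be obtained by normalizing the columns of $Y$. With probability tending to one, $\|Z\|\le2$, since $\|Z\|\to1+\sqrt\mu$ in probability \cite[Chapter 5]{BaiS}. Each column of $Y$ is an isotropic Gaussian vector with mean squared norm in $[1-1/k,1]$, so $\min_j\|Y_j\|_2\to1$ in probability. Hence, with probability tending to one,
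\[
\smin(U_I)\le\frac{\tau+2\eta}{\min_j\|Y_j\|_2}<\rho\qquad\text{for all }|I|=s .
\]
Thus the event $\mathcal B=\{\rk_\rho(U)\le\alpha d\}$ has probability at least $1/2$ for large $d$.

For any index set $J$, the rows of $Y_J$ have covariance $\Sigma_J/d$, where $\Sigma_J=\Id-(1-\eta^2)P_{JJ}\preceq\Id$. So the density of $Y_J$ with respect to the law of $Z_J$ is at most $(\det\Sigma_J)^{-d/2}$. By convexity, $1-(1-\eta^2)x\ge\eta^{2x}$ on $[0,1]$. Since $\tr P_{JJ}=|J|/k$ and $k\ge\mu d/(2r)$,
\[
(\det\Sigma_J)^{-d/2}\le\eta^{-d|J|/k}\le(\eta^{-2r/\mu})^{|J|}.
\]
The same bound holds for the density of $U_J$ with respect to $\nu^{\otimes|J|}$, because domination of measures is preserved under a map. Let $\phi$ be the density of $U$ conditioned on $\mathcal B$, chosen to vanish off $\mathcal B$. It is $D$-spread with $D=2\eta^{-2r/\mu}$. \qed

\end{document}
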